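# Gaussian or Beta–Gamma: The Attainability of Equalized Odds by Deterministic Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair regressors are commonly trained by penalizing violations of Equalized Odds, which presupposes that the violation can be removed. Tang and Zhang (2022) proved that linear predictors cannot remove it in a linear non-Gaussian model. We determine how far this result extends. For a protected feature with a positive density, and under mild conditions on the noise, we consider all *tame* deterministic predictors, a class containing polynomials, tree ensembles and finite neural networks with the usual activations. A non-constant fair predictor exists in exactly two cases: both noise terms are Gaussian, or they form a matched log-Beta and log-Gamma pair. In these two cases we identify every fair predictor. In all other cases, each architecture has a positive lower bound on the violation needed to beat the best constant by a given margin. Examples show that the impossibility can disappear if one allows a sine function, a binary protected feature, or randomization.

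## 1 Introduction

When predictions inform decisions about people, one often wants people with the same outcome to be treated alike. *Equalized Odds* (Hardt et al., 2016) formalizes this as independence of the prediction and the protected feature given the target. For a continuous target, the criterion is usually pursued by fitting a neural network with a dependence penalty (Mary et al., 2019; Romano et al., 2020).

Less is known about whether such a penalty can reach zero. For jointly Gaussian data it can, with a linear predictor (Woodworth et al., 2017). Tang and Zhang (2022, Theorem 1) showed that linear predictors fail when the model is linear and the noise is smooth, positive and non-Gaussian. For nonlinear deterministic predictors, they expressed the criterion as an integral equation and gave informal and experimental evidence that it is rarely solvable. They also named the absence of a lower bound on the violation as a limitation of their work (their Section 6.3).

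In this paper we solve that equation in their model, for a class that includes the commonly used deterministic regressors. We make three contributions:

- We classify the noise distributions for which a non-constant tame predictor attains Equalized Odds. There is exactly one family besides the Gaussian one. In both families we find all fair predictors and the optimal one.
- Outside these families, we prove a positive lower bound on the violation, uniformly over the parameters of any given architecture.
- We construct examples showing that tameness, determinism and continuity of the protected feature cannot be dropped.

## 2 Preliminaries

In this section we describe the data generating process and the class of predictors. Proofs of the theorems are in Appendix A.

### 2.1 Equalized Odds in the Linear Model

Let $A$ be the protected feature, $X$ an additional feature and $Y$ the target. A predictor $\widehat Y$ satisfies Equalized Odds, or is *fair*, if $\widehat Y\perp A\mid Y$. A deterministic predictor is a function of $(A,X)$. A stochastic predictor may also use independent randomness. "Constant" always means almost surely constant.

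Following Tang and Zhang (2022), let

$$X=qA+E_X,\qquad H=bA+E_H,\qquad Y=cX+dH+E_Y. \tag{1}$$

Here $H$ is unobserved, $A,E_X,E_H,E_Y$ are independent real random variables, $c\ne0$, and $qc+bd\ne0$. Put $T=(qc+bd)A$, $U=cE_X$ and $E=E_Y+dE_H$. Then

$$Y=T+U+E,\qquad T,\ U,\ E\ \text{independent}. \tag{2}$$

We write $Z=T+U$ and $S=U+E$. Both $(T,U)$ and $(Z,U)$ are invertible linear functions of $(A,X)$. The constants in (1) play no further role, and we reuse their letters.

**Assumption 1.**

1. $A$ has a density that is positive almost everywhere on $\mathbb R$.
2. $U$ has a square-integrable density $p$ that is continuous outside a finite set.
3. $E$ has a density $r$, and its characteristic function is non-zero almost everywhere.

The condition on the characteristic function holds whenever $\mathbb E e^{\delta|E|}<\infty$ for some $\delta>0$, or $E$ is infinitely divisible. Neither $p$ nor $r$ needs to be positive or differentiable.

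### 2.2 Tame Predictors

A function on $\mathbb R^n$ is *tame* if it is definable, with parameters, in an o-minimal expansion of the real field (van den Dries, 1998). By the theorem of Wilkie (1996), this includes every function built from real constants by finitely many arithmetic operations, comparisons, exponentials and logarithms.

Polynomials, splines, tree ensembles, Gaussian kernel machines, and ReLU, SELU or sigmoid networks of any finite size are therefore tame. Kratsios et al. (2026) list many further examples. The sine function on $\mathbb R$ is not tame.

An *architecture* is a tame function $f(\theta,a,x)$ with parameter $\theta\in\mathbb R^n$. No bound is placed on $\theta$.

## 3 Fairness in Regression with Deterministic Prediction

We first determine when Equalized Odds is attainable. We then treat optimality where it is attainable and bound the violation where it is not.

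### 3.1 Attainability of Equalized Odds

**Theorem 1 (Classification of the Attainable Cases).** *Under Assumption 1, a non-constant tame predictor satisfying Equalized Odds exists if and only if, after subtracting constants from $U$ and $E$, one of the following holds:*

- *(I) $U$ and $E$ are both Gaussian.*
- *(II) $U=\kappa\log B$ and $E=\kappa\log R$, where $\kappa\neq0$, $B\sim\mathrm{Beta}(\alpha,\beta)$ and $R\sim\mathrm{Gamma}(\alpha+\beta,1)$.*

In case (II), $U$ is supported on a half-line. So if $p$ is positive, as Tang and Zhang assume, only the Gaussian case remains, and their conclusion extends from linear predictors to all tame ones. Theorem 1 also covers the Laplace and uniform noise distributions used in their simulations.

Case (II) includes familiar distributions. For $\kappa=-1$ and $\beta=1$, the noise $U$ is exponential. In this family, square-integrability of $p$ amounts to $\beta>1/2$.

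### 3.2 Optimality in the Attainable Cases

Define the tame score

$$W=Z+\frac{\operatorname{Var}E}{\operatorname{Var}U}\,U\quad\text{in case (I)},\qquad W=Z-\kappa\log\big(1-e^{U/\kappa}\big)\quad\text{in case (II)}. \tag{3}$$

**Theorem 2 (All Fair Predictors).** *Suppose that (I) or (II) holds. For any distribution of $A$, the error $W-Y$ is independent of $(A,Y)$, so $W$ is fair. If $A$ has an almost everywhere positive density, then a measurable predictor, deterministic or stochastic, is fair if and only if its conditional law given $(A,X)$ depends only on $W$.*

Consequently, if also $\mathbb EY^2<\infty$, the fair predictor with the least mean squared error is $\mathbb E[Y\mid W]$. Randomization brings no gain in either family.

### 3.3 A Lower Bound on the Violation of Fairness

For an event $\Omega$ and a predictor $\widehat Y$, let

$$V(\Omega)=\mathbb E\big|\mathbb P(\Omega\mid A,Y)-\mathbb P(\Omega\mid Y)\big|,\qquad V(\widehat Y)=\sup_{y_0}V(\{\widehat Y>y_0\}).$$

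A predictor is fair exactly when $V(\widehat Y)=0$. Pinsker's inequality gives $I(\widehat Y;A\mid Y)\ge 2V(\widehat Y)^2$, so a lower bound on $V$ also bounds the conditional mutual information.

**Theorem 3 (Positive Violation for Every Architecture).** *Suppose that Assumption 1 holds, that $\mathbb EY^2<\infty$, and that neither (I) nor (II) holds. For every architecture $f$ and every $\gamma>0$ there is $\varepsilon>0$ such that, for all $\theta$,*

$$\mathbb E\big(Y-f(\theta,A,X)\big)^2\le \operatorname{Var}Y-\gamma\quad\Longrightarrow\quad V\big(f(\theta,A,X)\big)\ge\varepsilon .$$

Thus, for a fixed network, driving the violation to zero also removes its entire advantage over the best constant. This holds with unlimited data, exact optimization and arbitrarily large weights.

## 4 Limits of the Unattainability Result

In each example below, neither (I) nor (II) holds, and relaxing one hypothesis of Theorem 1 makes Equalized Odds attainable. The variables introduced in each example are independent of one another and of $T$, unless stated otherwise.

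### 4.1 A Periodic Predictor

Let $U=N_1+K_1$ and $E=N_2+K_2$, where the $N_i$ are standard Gaussian and the $K_i$ are uniform on $\{-\pi,\pi\}$. Let $T$ be standard Gaussian. Assumption 1 holds, and both noise densities are positive and analytic. Nevertheless,

$$\widehat Y=\sin(T+2U)=\sin(Y+N_1-N_2)$$

is fair, because $N_1-N_2$ is independent of $(T,N_1+N_2,K_1,K_2)$.

Since also $\widehat Y=\sin(T+2N_1)$, Gaussian integration by parts gives $\operatorname{Cov}(Y,\widehat Y)=3e^{-5/2}>0$. Hence a small positive multiple of $\widehat Y$ beats the best constant.

Replacing the sine by its Taylor polynomials gives tame predictors that converge to this one in $L^2$. The limit has a continuous distribution, so the threshold events converge in probability, uniformly in the threshold, and the violations tend to zero. The constant $\varepsilon$ in Theorem 3 must therefore depend on the architecture.

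### 4.2 A Binary Protected Feature

Let $T\in\{0,2\}$, and let $U$ and $E$ both have density $p(x)\propto\exp(-x^2/2+\cos2\pi x)$. Given $T=t$, the pair $(T+2U,Y)$ has density

$$\tfrac12\,p\big(\tfrac{w-t}{2}\big)\,p\big(y-\tfrac{w+t}{2}\big)=\tfrac12\,p\big(\tfrac w2\big)\,p\big(y-\tfrac w2\big)\,e^{ty/2-t^2/4}.$$

This is a function of $(w,y)$ times a function of $(t,y)$, so the *linear* predictor $T+2U$ is fair. In particular, Theorem 1 of Tang and Zhang, whose proof differentiates in $a$, does not extend to binary $A$ either.

### 4.3 A Stochastic Predictor

Let $U=N+K$, where $N$ and $E$ are standard Gaussian and $K$ is uniform on $[-1,1]$. Let $T$ be Gaussian. After observing $U$, draw $N'$ from the conditional law of $N$ given $U$, and predict $Z+N'$.

Jointly with $(A,Y)$, this prediction has the same law as $Z+N=Y+(N-E)$, and $N-E$ is independent of $(A,Y)$. It is therefore fair, with mean squared error $2$. By Theorem 1, every fair tame predictor has error at least $\operatorname{Var}Y=\operatorname{Var}T+7/3$. The benefit of randomization over tame prediction is thus unbounded.

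## 5 Further Discussions

### 5.1 Relation to Previous Theoretical Results

The Gaussian score in (3) is known (Woodworth et al., 2017; Tang and Zhang, 2022). The independence property behind case (II) is the classical Beta–Gamma property studied by Lukacs (1955). Xu (2026) describes the trade-off between Equalized Odds and utility over general measurable predictors, but does not determine when a non-constant deterministic fair predictor exists.

The closest mathematical precedent is Lemma 7 of Zhang and Hyvärinen (2009). For smooth densities, it shows that a linear causal model admits a reversed additive-noise description only in Gaussian and log-Gamma cases. When the decision boundary is a single threshold in $x$, our Equation (4) describes such a reversal, so their lemma anticipates our two families. Their proof differentiates the logarithm of a product of densities.

A general decision boundary instead produces a *signed sum* of arbitrarily many such products, to which that method does not apply. The main work here is to show that cancellation among these terms creates no further solutions.

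Several classical ideas enter the proof. The finite differences come from proofs of the Darmois–Skitovich theorem, and the argument with zero-free entire factors is Cramér's; see Kagan et al. (1973) for both. The $L^2$ form of stationary phase is in the spirit of Agmon and Hörmander (1976). The curve in Lemma 8 is a logarithmic form of the Horn–Kapranov parametrization (Kapranov, 1991). The examples in Sections 4.1 and 4.2 are related to the failure of Gaussian characterizations on the circle (Feldman, 2008).

### 5.2 Limitations

Our hypotheses and those of Tang and Zhang are not nested. We dispense with positive, three times differentiable noise densities. We add full support of $A$, square-integrability of $p$, and the condition on the characteristic function of $E$.

We do not classify the case of a bounded continuous protected feature. The constant in Theorem 3 comes from compactness and is not explicit.

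## 6 Conclusion

Under Assumption 1, passing from linear to arbitrary tame regressors makes Equalized Odds attainable for exactly one non-Gaussian family of noise distributions. For all other non-Gaussian noise, each architecture pays a positive violation for any fixed gain in accuracy. It remains to find the rate at which this violation can decrease as the architecture grows, and to treat several features.

## Appendix A. Proofs of the Theorems

We write $\hat\mu(x)=\int e^{ix\cdot P}\,d\mu(P)$ for Fourier transforms and $h=p*r$ for the density of $S$. A *trigonometric polynomial* is a finite sum $\sum c_ke^{i\lambda_k\tau}$ with arbitrary real frequencies. We use the following classical results.

- **Almost periodicity.** A trigonometric polynomial that tends to zero at $+\infty$ is zero. A non-negative Bohr almost periodic function with mean zero is zero.
- **Fréchet.** A continuous function on $\mathbb R$ whose $n$th differences all vanish is a polynomial of degree less than $n$.
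- **Hadamard.** Two non-zero entire functions of order at most $n$ with the same zeros and multiplicities differ by a factor $e^{\Pi}$, with $\Pi$ a polynomial of degree at most $n$.
- **Marcinkiewicz.** A characteristic function of the form $e^{\Pi}$, with $\Pi$ a polynomial, is Gaussian or degenerate.
- **Wiener.** If $k\in L^1$, $\hat k$ has no zeros, $\chi\in L^\infty$ and $k*\chi=0$, then $\chi=0$ a.e.
- **Stationary phase** (Hörmander, 1990, Section 7.7). Let $\psi\in C^4(I)$ be real and $a\in C_c^2(I)$. If $\psi'$ has no zero, then $\int ae^{i\lambda\psi}=O(1/\lambda)$ as $\lambda\to\infty$. If its only zero is $u_0$, and $\psi''(u_0)\neq0$, then

$$\int ae^{i\lambda\psi}=\sqrt{\frac{2\pi}{\lambda|\psi''(u_0)|}}\;e^{i\pi\operatorname{sgn}\psi''(u_0)/4}\,a(u_0)\,e^{i\lambda\psi(u_0)}+O(1/\lambda).$$

### A.1 Proof of Theorem 1

Sufficiency follows from the first part of Theorem 2, which is proved independently in Section A.2. For necessity, we encode the decision boundary as a signed measure and study its straight and curved parts separately.

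#### A.1.1 The boundary measure

Let $\widehat Y$ be tame, fair and non-constant. Choose $y_0$ with $0<\mathbb P(\widehat Y>y_0)<1$, and write the indicator of this event as $\phi(Z,U)$.

We apply $C^4$ cell decomposition (van den Dries, 1998, Chapter 7). After finitely many points are removed, the $u$-axis splits into open intervals. Over each interval, $\phi$ is constant on each of the bands cut out by finitely many disjoint definable $C^4$ graphs $z=z_j(u)$.

Discard the graphs across which $\phi$ does not jump. The zero set of each $z_j''$ is definable, so it is a finite union of points and intervals. After subdividing, we obtain finitely many pairwise disjoint arcs

$$\{(z_j(u),u):u\in I_j\},\qquad I_j\text{ an open interval},$$

with jumps $\epsilon_j=\pm1$ and with $p$ continuous on $I_j$. Each arc is either *straight* ($z_j$ is affine) or *curved* ($z_j''$ has no zero).

The distributional derivative $\nu=\partial_z[\phi(z,u)p(u)]$ is the finite signed measure given by

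$$\int\psi\,d\nu=\sum_j\epsilon_j\int_{I_j}\psi(z_j(u),u)\,p(u)\,du .$$

Let $F=\hat\nu$, with frequency variable $x=(\omega,\eta)$.

**Lemma 4.** *There is a non-zero finite signed measure $G$ on $\mathbb R$ such that*

$$\nu*\mathrm{Law}(E,E)=G\otimes h. \tag{4}$$

*Consequently $\nu\ne0$, and*

$$F(\omega,\eta)\,\hat r(\omega+\eta)=\hat G(\omega)\,\hat p(\eta)\,\hat r(\eta). \tag{5}$$

*Proof.* Fairness gives $\mathbb E[\phi(Z,U)\mid T,Y]=g(Y)$ for a bounded $g$. Since $T$ has a positive density and $Y=T+S$, this says that

$$\int\phi(y-v,s-v)\,p(s-v)\,r(v)\,dv=g(y)h(s)$$

for Lebesgue-a.e. $(y,s)$. Both sides vanish where $h(s)=0$.

Differentiating in $y$ as distributions gives (4) with $G=g'$. The left side of (4) is a finite measure, so testing against product functions shows that $G$ is one too.

If $G=0$, then $g$ is the constant $g_0=\mathbb P(\widehat Y>y_0)\in(0,1)$. For a.e. $t$, the function $u\mapsto(\phi(t+u,u)-g_0)p(u)$ then has zero convolution with $r$. Since $\hat r\neq0$ a.e., it follows that $\phi(Z,U)=g_0$ almost surely. This is impossible for an indicator. ∎

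A *cube* is a family of eight points

$$x_\iota=x+\iota_1a_1(1,0)+\iota_2a_2(0,1)+\iota_3a_3(1,-1),\qquad \iota\in\{0,1\}^3,$$

parametrized by $(x,a_1,a_2,a_3)\in\mathbb R^5$. Call a vertex even or odd according to the parity of $\iota_1+\iota_2+\iota_3$.

Each of $\omega$, $\eta$ and $\omega+\eta$ is unchanged by flipping one particular bit of $\iota$. It therefore takes the same four values on the even vertices as on the odd ones. Hence (5) gives

$$\prod_{\iota\text{ even}}F(x_\iota)=\prod_{\iota\text{ odd}}F(x_\iota)\qquad\text{for every cube.} \tag{6}$$

Here and below we cancel factors of $\hat r$ almost everywhere and extend by continuity.

#### A.1.2 Straight arcs

For a line $z=b-ku$, let $q_{k,b}=\sum\epsilon_j\,p\,\mathbf 1_{I_j}$, summed over the arcs contained in that line. The arcs are disjoint, so $|q_{k,b}(u)|\in\{0,p(u)\}$. Call the line *active* if $q_{k,b}\neq0$ in $L^1$. Its contribution to $F$ is $e^{ib\omega}\hat q_{k,b}(\eta-k\omega)$.

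**Lemma 5.**

- *(a) No active line has $k=-1$.*
- *(b) If an active line has $k\ne0$, then case (I) holds.*
- *(c) The measure $\nu$ is not carried by the straight arcs with $k=0$.*

*Proof.* (a) Translation by $(v,v)$ preserves the line $z-u=b$. The restriction of the left side of (4) to this line is therefore $q_{-1,b}*r$. The restriction of the right side is zero, because $h$ is a density. Thus $q_{-1,b}=0$.

(b) Let $F_k$ be the total contribution of the lines with this value of $k$. On every other arc, $z_j(u)+ku$ has at most one critical point. Changing variables and applying the Riemann–Lebesgue lemma gives

$$(F-F_k)\big(x+\tau(1,k)\big)\to0\qquad(\tau\to\infty).$$

Translate a cube by $\tau(1,k)$. With $F_k$ in place of $F$, the difference of the two sides of (6) is a trigonometric polynomial in $\tau$. It tends to zero, so it vanishes.

Let $b$ be the largest active intercept for this $k$, and put $q=q_{k,b}$. The coefficient of $e^{4ib\tau}$ gives

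$$\prod_{\iota\text{ even}}\hat q\Big(y+\sum_l\iota_ly_l\Big)=\prod_{\iota\text{ odd}}\hat q\Big(y+\sum_l\iota_ly_l\Big).$$

Here $y=\eta-k\omega$ and $(y_1,y_2,y_3)=(-ka_1,\,a_2,\,-(1+k)a_3)$. These are arbitrary real numbers, because $k\ne0,-1$.

Suppose that $\hat q$ has a zero. Then some zero $y$ is an endpoint of an interval on which $\hat q\neq0$. Small increments pointing into that interval make exactly one of the eight factors vanish, a contradiction.

So $\hat q$ has a continuous logarithm. Its third differences lie in $2\pi i\mathbb Z$ and vanish by continuity, so it is a polynomial of degree at most two. Since $q$ is real and integrable, it is a non-zero multiple of a Gaussian density. Hence $p=|q|$ is Gaussian.

Next, multiply (5) at $(\omega,\eta)$ by (5) at $(-\omega,\omega+\eta)$:

$$F(\omega,\eta)\,F(-\omega,\omega+\eta)=|\hat G(\omega)|^2\,\hat p(\eta)\,\hat p(\omega+\eta).$$

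Because $p$ is Gaussian, both factors on the left are entire in $\eta$ of order at most two. When $\hat G(\omega)\ne0$, the right side has no complex zeros. Hadamard's theorem and (5) then give

$$\hat r(\eta+\omega)=\hat r(\eta)\,e^{\Pi_\omega(\eta)}\quad(\eta\in\mathbb R),\qquad\deg\Pi_\omega\le2 .$$

The numbers $\omega$ admitting such a relation form a group containing a non-empty open set, so every real $\omega$ admits one. Thus $\hat r$ has no zeros, and its continuous logarithm has vanishing fourth differences. By the theorems of Fréchet and Marcinkiewicz, $E$ is Gaussian.

(c) Otherwise the left side of (4) has density $\sum_br(y-b)\,q_{0,b}(s-y+b)$. Then $G$ has a density, and for a.e. $y$,

$$G(y)\,h(y+\cdot)=\sum_b r(y-b)\,q_{0,b}(b+\cdot).$$

Infinitely many translates of $h$ would lie in one finite-dimensional space. This is impossible, since their transforms $e^{-iy\eta}\hat h(\eta)$ are linearly independent. ∎

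From now on, assume that (I) fails. By Lemma 5, all active lines have $k=0$, and the part $\nu_c$ of $\nu$ carried by curved arcs is non-zero.

#### A.1.3 Curved arcs

For a curved arc $j$, define the open set

$$O_j=\{-z_j'(u):u\in I_j,\ p(u)>0\}.$$

For $\sigma\in O_j$, let $u_j(\sigma)$ be the unique solution of $z_j'(u)=-\sigma$, so that $u_j'=-1/z_j''$. Let $P_j(\sigma)=(z_j(u_j),u_j)$. Define

$$m_\sigma=\sum_{j:\,\sigma\in O_j}w_j(\sigma)\,\delta_{P_j(\sigma)},\qquad w_j=\sqrt{2\pi}\,\epsilon_j\,e^{i\pi\operatorname{sgn}(z_j'')/4}\,p(u_j)\,|u_j'|^{1/2}.$$

The atoms of $m_\sigma$ are distinct because the arcs are disjoint. For a cube in the half-plane $\{\omega>0\}$, call the numbers $\sigma_\iota=\eta_\iota/\omega_\iota$ its *slopes*.

**Lemma 6.** *(a) For each $v\in\mathbb R^2$, as $\lambda\to\infty$,*

$$\sqrt{\lambda\omega}\,F(\lambda x+v)-\hat m_{\eta/\omega}(\lambda x+v)\to0$$

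*in measure on compact subsets of $\{\omega>0\}$.*

*(b) For almost every cube in $\{\omega>0\}$, the following convolutions agree:*

$$\mathop{*}_{\iota\text{ even}}m_{\sigma_\iota}=\mathop{*}_{\iota\text{ odd}}m_{\sigma_\iota}. \tag{7}$$

*Proof.* (a) By Fubini's theorem, it suffices to take $x=(1,\sigma)$ and prove local convergence in measure in $\sigma$, one arc at a time.

Both terms are linear in $p|_{I_j}$, the second being zero for a straight arc. Each has $L^2(d\sigma)$ norm at most $\sqrt{2\pi}\,\|p\|_{L^2(I_j)}$, uniformly in $\lambda$. For the first term this is Plancherel's theorem. For the second it is the substitution $u=u_j(\sigma)$.

By density, we may therefore replace $p$ by a function in $C_c^\infty(I_j)$. Apply stationary phase with phase $z_j(u)+\sigma u$ and amplitude $p(u)e^{iv\cdot(z_j(u),u)}$. This gives pointwise convergence for every $\sigma$, apart from one value when the arc is straight.

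(b) Fix $v$, and fix a compact set $\mathcal K\subset\mathbb R^5$ of cubes in the half-plane. For each cube, put

$$\Delta(\lambda)=\prod_{\text{even}}\hat m_{\sigma_\iota}(\lambda x_\iota+v)-\prod_{\text{odd}}\hat m_{\sigma_\iota}(\lambda x_\iota+v).$$

The points $\lambda x_\iota+v$ form a cube, and $\prod_{\text{even}}\omega_\iota=\prod_{\text{odd}}\omega_\iota$. Each vertex is a surjective linear function of the cube parameters. Each factor of $\Delta$ is bounded by the finite quantity $\|m_{\sigma_\iota}\|$, independently of $\lambda$. Thus (6) and part (a) show that $\Delta(\lambda)\to0$ in measure on $\mathcal K$, that is,

$$\int_{\mathcal K}\min(1,|\Delta(\lambda)|)\to0.$$

For a fixed cube, $\Delta$ is a trigonometric polynomial in $\lambda$, so $\min(1,|\Delta|)$ is almost periodic. Average the last display over $\lambda$ and apply Fubini's theorem and dominated convergence. The mean of $\min(1,|\Delta|)$ is then zero for a.e. cube, and for these cubes $\Delta\equiv0$.

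Set $\lambda=0$ and let $v$ range over $\mathbb Q^2$ to obtain (7). ∎

**Lemma 7.** *Let $J$ be an open interval containing neither $0$ nor $-1$. Let $N:J\to\mathbb R$ be measurable and locally bounded. Suppose that $\sum_{\mathrm{even}}N(\sigma_\iota)=\sum_{\mathrm{odd}}N(\sigma_\iota)$ for every cube with slopes in $J$. Then*

$$N(\sigma)=c_0+c_1\log|\sigma|+c_2\log|1+\sigma|\quad\text{a.e. on }J.$$

*Proof.* Shrinking the cube gives $\partial_\omega\partial_\eta(\partial_\omega-\partial_\eta)N(\eta/\omega)=0$ as distributions. After multiplication by $\omega^3$, this is a third-order linear ordinary differential equation in $\sigma$. Its coefficients are polynomials, and its leading coefficient $\sigma(1+\sigma)$ does not vanish on $J$.

Its distributional solutions are therefore classical and form a three-dimensional space. The three displayed functions are independent solutions, since each is a sum of functions of $\omega$, $\eta$ or $\omega+\eta$ alone. ∎

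Let $P_*(\sigma)=\big(-\log|1+\sigma|,\ \log|\sigma|-\log|1+\sigma|\big)$.

**Lemma 8.** *Let $\mathcal J$ be one of $(-\infty,-1)$, $(-1,0)$ and $(0,\infty)$. Either $m_\sigma=0$ throughout $\mathcal J$, or*

$$m_\sigma=|\sigma|^{c_1}|1+\sigma|^{c_2}\;D_0*\delta_{\kappa P_*(\sigma)}\quad\text{for a.e. }\sigma\in\mathcal J, \tag{8}$$

*where $c_1,c_2,\kappa$ are real, $\kappa\neq0$, and $D_0$ is a non-zero finitely supported complex measure.*

*Proof.* Suppose the first alternative fails. Choose a point of $\mathcal J$ lying in as many of the sets $O_j$ as possible. On a small interval $J$ around it, exactly the same arcs $1,\dots,n$ contribute to $m_\sigma$.

After relabelling and shrinking $J$, there are two linearly independent vectors $\mathbf n$, each satisfying

$$\mathbf n\cdot P_1>\dots>\mathbf n\cdot P_n\quad\text{on }J.$$

By continuity, (7) holds for every cube with slopes in $J$.

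*The extreme arc.* In a convolution, the atom maximizing $\mathbf n\cdot P$ is the sum of the maximizing atoms of the factors, and its weight is the product of their weights. Lemma 7 therefore applies to $\log|w_1|$ and to both coordinates of $P_1$. The argument of $w_1$ is constant, so $w_1=C|\sigma|^{c_1}|1+\sigma|^{c_2}$.

Let $(a_1,a_2)$ and $(b_1,b_2)$ be the coefficients of $(\log|\sigma|,\log|1+\sigma|)$ in the $z$ and $u$ coordinates of $P_1$. The relation $dz=-\sigma\,du$ reads

$$\frac{a_1}{\sigma}+\frac{a_2}{1+\sigma}=-b_1-b_2+\frac{b_2}{1+\sigma}.$$

Hence $a_1=0$ and $a_2=b_2=-b_1$. Thus $P_1-\kappa P_*$ is constant for $\kappa=b_1$, and $\kappa\ne0$ because $u_1'\neq0$.

*The other arcs.* Consider the entire functions

$$M_\sigma(\zeta)=\sum_{j=1}^n\frac{w_j}{w_1}\,e^{\zeta\,\mathbf n\cdot(P_j-P_1)}.$$

They have order at most one and tend to $1$ as $\zeta\to+\infty$. Dividing the Laplace transform of (7) by that of its extreme atom gives $\prod_{\text{even}}M_{\sigma_\iota}=\prod_{\text{odd}}M_{\sigma_\iota}$.

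Let $N(\sigma)$ be the number of zeros of $M_\sigma$ in a fixed open disc, counted with multiplicity. By Hurwitz's theorem, $N$ is lower semicontinuous and locally bounded, so Lemma 7 applies. Being integer-valued, $N$ is constant a.e.

Now let the disc range over all rational discs. For $\sigma$ outside one null set, all the $M_\sigma$ have the same zeros and multiplicities. By Hadamard's theorem and their common limit at $+\infty$, they are equal.

Their exponents are strictly ordered, so $w_j/w_1$ and $\mathbf n\cdot(P_j-P_1)$ are constant on $J$. Using both vectors $\mathbf n$ shows that $P_j-P_1$ is constant. This proves (8) on $J$.

*Extension to $\mathcal J$.* The right side of (8), say $m^0_\sigma$, satisfies (7) for all cubes with slopes in $\mathcal J$. Let $J'$ be the largest open subinterval of $\mathcal J$ containing $J$ on which $m=m^0$ a.e. Suppose that an endpoint $\sigma'$ of $J'$ belongs to $\mathcal J$.

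The form $\eta-\sigma'\omega$ is non-zero on all three edge directions. So there is a small cube with $x_{000}=(1,\sigma')$ whose other seven slopes lie in $J'$. For a.e. nearby cube, (7) holds for both $m$ and $m^0$, and seven of the eight factors agree and are non-zero.

These factors can be cancelled, since their Fourier transforms are non-zero on dense open sets. Hence $m=m^0$ a.e. near $\sigma'$, contradicting maximality. ∎

**Lemma 9.** *We have $m_\sigma=0$ on $(-\infty,-1)$ and on $(-1,0)$.*

*Proof.* Suppose that (8) holds on one of these intervals. Let $\xi$ and $\xi'$ be independent and uniform on $[1,2]$ and $[4,8]$. Put $x=(\xi'\pm\xi,-\xi')$, with the sign chosen so that the slope of $x$ ranges over a compact subset of that interval.

Choose a $\mathbb Z$-basis $(v_l)$ of the group generated by the support of $D_0$. By the Riemann–Lebesgue lemma and Weyl's criterion, $(e^{i\lambda v_l\cdot x})_l$ converges in law to Haar measure on a torus. A non-zero Laurent polynomial vanishes only on a Haar-null set, so $\hat D_0(\lambda x)$ has a limit law with no atom at zero. Lemma 6(a) now gives

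$$\lim_{\delta\downarrow0}\ \limsup_{\lambda\to\infty}\ \mathbb P\big(\sqrt\lambda\,|F(\lambda x)|<\delta\big)=0 .$$

On the other hand, $\mathbb E\,\lambda|\hat p(\lambda\xi')|^2=\frac14\int_{4\lambda}^{8\lambda}|\hat p|^2\to0$. By (5),

$$|F(\lambda x)|\,|\hat r(\lambda\xi)|\le\|G\|\,|\hat p(\lambda\xi')|\,|\hat r(\lambda\xi')|.$$

It follows that $|\hat r(\lambda\xi)|\le|\hat r(\lambda\xi')|$ with probability tending to one.

Let $\mu(\lambda)$ be the smallest median of $|\hat r(\lambda\xi)|$. By independence, with probability at least $1/4$ we have both $|\hat r(\lambda\xi)|\ge\mu(\lambda)$ and $|\hat r(\lambda\xi')|\le\mu(4\lambda)$. Hence $\mu(4\lambda)\ge\mu(\lambda)$ for all large $\lambda$.

But $\mu(\lambda)>0$ by Assumption 1, while $\mu(\lambda)\to0$ by the Riemann–Lebesgue lemma. This is a contradiction. ∎

We can now recover $\nu_c$. A change of variables gives

$$\nu_c=\int\sum_{j:\,\sigma\in O_j}\epsilon_j\,p(u_j)\,|u_j'|\;\delta_{P_j(\sigma)}\,d\sigma .$$

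By Lemma 9, every open set $O_j$ lies in $(0,\infty)$. Since $\nu_c\ne0$, formula (8) holds there. The continuous function $P_j-\kappa P_*$ takes values in the finite support of $D_0$, so it is locally constant.

Consequently $u_j'=\kappa/(\sigma(1+\sigma))$ for every contributing arc, and all the corresponding $z_j''$ have the same sign. The integrand is thus a constant multiple of $(\sigma(1+\sigma))^{-1/2}m_\sigma$.

Write its scalar factor as $\sigma^{\alpha-1}(1+\sigma)^{-\alpha-\beta}$. The total variation of the integrand is integrable, so $\alpha,\beta>0$. After normalization, this factor is the density of $\sigma$ when $B=\sigma/(1+\sigma)\sim\mathrm{Beta}(\alpha,\beta)$.

Let $\nu_0$ be the law of $\kappa P_*(\sigma)=\kappa(\log(1-B),\log B)$, and let $p_0$ be the density of $\kappa\log B$. We obtain a finite sum $D=\sum_ld_l\,\delta_{(a_l,b_l)}$, with distinct atoms and real $d_l\neq0$, such that

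$$\nu_c=D*\nu_0,\qquad p(u)=|d_l|\,p_0(u-b_l)\ \ \text{for a.e. $u$ with }p_0(u-b_l)>0 . \tag{9}$$

The second identity holds for every $l$. It follows by comparing weights in the integrand, each atom of which belongs to exactly one arc.

#### A.1.4 Identification of the noise

Dividing all variables by $\kappa$ preserves (5) and (9), so we take $\kappa=1$. Then $p_0$ is positive exactly on $(-\infty,0)$.

Put $\gamma_a(\omega)=\Gamma(a+i\omega)/\Gamma(a)$. This is the characteristic function of the logarithm of a $\mathrm{Gamma}(a,1)$ variable, and it has no zeros. By the Beta integral, $F=L+\hat D\,\hat\nu_0$, where

$$L(\omega,\eta)=\sum_be^{ib\omega}\hat q_{0,b}(\eta),\qquad \hat\nu_0(\omega,\eta)=\frac{\gamma_\beta(\omega)\,\gamma_\alpha(\eta)}{\gamma_{\alpha+\beta}(\omega+\eta)} .$$

*The straight part vanishes.* Setting $\eta=0$ in (5) gives $\hat G(\omega)=F(\omega,0)\hat r(\omega)$. Multiplying (5) at $(\omega,\eta)$ by (5) at $(\omega+\eta,-\eta)$ then gives

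$$F(\omega,\eta)\,F(\omega+\eta,-\eta)=|\hat h(\eta)|^2\,F(\omega,0)\,F(\omega+\eta,0). \tag{10}$$

By Stirling's formula, for each fixed real $\eta$,

$$\hat\nu_0(\omega,\eta)=(C(\eta)+o(1))\,\omega^{-\alpha-i\eta}\quad(\omega\to+\infty),\qquad C(\eta)\ne0.$$

Fix $\eta\neq0$ and expand the difference of the two sides of (10). The terms involving only $L$ form a trigonometric polynomial in $\omega$ that tends to zero, so they cancel identically. Multiplying the remaining terms by $\omega^\alpha$ gives

$$\omega^{-i\eta}\Pi_1(\omega)+\omega^{i\eta}\Pi_2(\omega)+\Pi_3(\omega)\to0,$$

where the $\Pi_i$ are trigonometric polynomials and $\Pi_1=C(\eta)\hat D(\omega,\eta)L(\omega+\eta,-\eta)$.

Multiply by $\omega^{i\eta}\overline{\Pi_1}$ and take the logarithmic mean $\lim_{\Lambda\to\infty}\frac1{\log\Lambda}\int_1^\Lambda(\cdot)\frac{d\omega}{\omega}$. For real $a,b$, the logarithmic mean of $\omega^{ia}e^{ib\omega}$ is zero unless $a=b=0$. What remains is the sum of the squared moduli of the coefficients of $\Pi_1$. Hence $\Pi_1=0$ for every $\eta\ne0$. Since $\hat D$ is non-zero on a dense open set and $L$ is continuous, $L=0$.

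*The law of $U$.* Put $\rho=\hat r/\gamma_{\alpha+\beta}$ and $Q=\hat p/\hat p_0$, where $\hat p_0=\gamma_\alpha/\gamma_{\alpha+\beta}$. Equation (5) becomes

$$\hat D(\omega,\eta)\,\rho(\omega+\eta)=\hat D(\omega,0)\,\rho(\omega)\,Q(\eta)\,\rho(\eta). \tag{11}$$

Let $n\ge0$ be least such that $\Theta=\partial_\omega^n\hat D(0,\cdot)$ is not identically zero. Divide (11) by $\omega^n$ and let $\omega\to0$. This gives $\Theta=\Theta(0)\,Q$, so $\Theta(0)\neq0$ and $Q$ is a linear combination of the functions $e^{ib_l\eta}$.

Thus $p$ is a linear combination of the densities $p_0(\cdot-b_l)$, and it vanishes to the right of $b_+=\max_lb_l$. To the left of $b_+$, it is proportional to $p_0(\cdot-b_+)$ by (9). Therefore $p=p_0(\cdot-b_+)$ and $Q(\eta)=e^{ib_+\eta}$.

*The law of $E$.* Multiply (11) at $(\omega,\eta)$ by (11) at $(-\omega,\omega+\eta)$:

$$\hat D(\omega,\eta)\,\hat D(-\omega,\omega+\eta)=|\hat D(\omega,0)\rho(\omega)|^2\,e^{ib_+(2\eta+\omega)} .$$

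Let $b_-=\min_lb_l$. On the left, the coefficient of $e^{2ib_-\eta}$ has modulus $\big|\sum_{l:\,b_l=b_-}d_le^{ia_l\omega}\big|^2$, which is non-zero for some $\omega$. Hence $b_-=b_+$, and $\hat D(\omega,\eta)=\hat D(\omega,0)Q(\eta)$.

Equation (11) now reduces to $\rho(\omega+\eta)=\rho(\omega)\rho(\eta)$. The function $\rho$ is continuous, with $\rho(0)=1$ and $\rho(-\omega)=\overline{\rho(\omega)}$. So $\rho(\omega)=e^{i\tau\omega}$ for some real $\tau$.

Thus $U-b_+$ is the logarithm of a $\mathrm{Beta}(\alpha,\beta)$ variable, and $E-\tau$ is the logarithm of a $\mathrm{Gamma}(\alpha+\beta,1)$ variable. This is case (II). ∎

### A.2 Proof of Theorem 2

Put $N=W-Y$. In case (I), $N=(\operatorname{Var}E/\operatorname{Var}U)\,U-E$ is uncorrelated with $S$, and hence independent of it.

In case (II), $BR$ and $(1-B)R$ are independent Gamma variables with shapes $\alpha$ and $\beta$. Here

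$$S=\kappa\log(BR),\qquad N=-\kappa\log((1-B)R).$$

In both cases $T$, $S$ and $N$ are mutually independent. So $N$ is independent of $(A,Y)$, and every possibly randomized function of $W=Y+N$ is fair.

Conversely, let $\widehat Y$ be fair. For fixed $T$, the score $W$ is a strictly monotone function of $U$ onto $\mathbb R$; in case (II) it equals $T+\kappa\log(B/(1-B))$. Hence

$$\mathbb P(\widehat Y>y_0\mid A,X)=\chi(T,W)$$

for a bounded measurable $\chi$. The pair $(T,Y)$ has an a.e. positive density, so fairness gives a function $g$ with $\mathbb E\,\chi(t,y+N)=g(y)$ for Lebesgue-a.e. $(t,y)$.

For a.e. pair $(t,t')$, the function $\chi(t,\cdot)-\chi(t',\cdot)$ therefore has zero convolution with the density of $-N$. The Fourier transform of that density has no zeros. By Wiener's theorem, $\chi$ agrees a.e. with a function of its second argument alone. Letting $y_0$ range over $\mathbb Q$ completes the proof. ∎

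### A.3 Proof of Theorem 3

We use two facts about o-minimal expansions of the real field.

- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded (van den Dries, 1998, Chapter 3).
- If a set is definable in an elementary extension, its intersection with $\mathbb R^n$ is definable in the original structure (Marker and Steinhorn, 1994; see Andújar Guerrero, 2023, for a complete proof).

Fix $\delta>0$. We first show that $V(\Omega)$ is bounded away from zero over the sets $\Omega=\{(a,x):f(\theta,a,x)>y_0\}$ whose probability lies in $[\delta,1-\delta]$. Suppose instead that $V(\Omega_n)\to0$ along a sequence of such sets.

Their horizontal and vertical sections have a bounded number of components. Their indicators therefore have uniformly bounded variation on each square. By compactness of the embedding of $BV$ in $L^1$, we may pass to a subsequence along which the indicators converge a.e.

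Take a non-principal ultrafilter on this subsequence. Let $\Omega$ consist of the points that lie in $\Omega_n$ for a set of indices belonging to the ultrafilter. This is the intersection with $\mathbb R^2$ of a set definable in the ultrapower, so $\mathbf 1_\Omega$ is tame. It also agrees with the a.e. limit.

Since $(A,X)$ has a density, $\mathbb P(\Omega_n\triangle\Omega)\to0$. Moreover,

$$|V(\Omega_n)-V(\Omega)|\le2\,\mathbb P(\Omega_n\triangle\Omega).$$

So $\mathbf 1_\Omega$ is a non-constant fair tame predictor, contradicting Theorem 1.

It remains to choose $\delta$. Let $\widehat Y=f(\theta,A,X)$, and suppose that no threshold event of $\widehat Y$ has probability in $[\delta,1-\delta]$, where $\delta<1/2$. Then $\widehat Y$ is constant on an event $C$ with $\mathbb P(C)\ge1-2\delta$, and

$$\mathbb E(Y-\widehat Y)^2\ \ge\ \mathbb E[Y^2\mathbf 1_C]-\frac{(\mathbb E[Y\mathbf 1_C])^2}{\mathbb P(C)} .$$

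As $\delta\to0$, the right side tends to $\operatorname{Var}Y$ uniformly in $C$. Choose $\delta$ so that it always exceeds $\operatorname{Var}Y-\gamma$. Every predictor with error at most $\operatorname{Var}Y-\gamma$ then has a threshold event with probability in $[\delta,1-\delta]$, and the first part of the proof applies. ∎
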